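\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[scale=0.75]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Relaxed Bregman Projections under Independent Noise:\\ Curvature Jumps Prevent Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
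The adaptive Bregman-Kaczmarz method finds the noise-free solution of a linear system if every query of the right-hand side carries fresh zero-mean noise. Its step is an explicit substitute for a Bregman projection. We ask whether true Bregman projections, suitably relaxed, have the same property. One may relax by damping the dual step, by projecting onto an intermediate hyperplane, or both. For separable, piecewise smooth objectives we give a complete answer. Exact recovery holds for all systems if and only if the objective is quadratic, or it is twice continuously differentiable and the relaxation parameter of the hyperplane tends to zero. In particular, no such relaxation works for the sparse Kaczmarz method. There is an open set of systems on which arbitrarily weak Gaussian noise traps the iterates, with positive probability, at a distance from the solution proportional to the noise level. This happens although the limiting mean field is a descent direction wherever it is defined. In high dimension the failure probability can tend to one. We also give two modified projections that recover the solution with mean squared error $\mathcal O(1/k)$.
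\end{abstract}

\noindent\textbf{Keywords:} Bregman projections, sparse Kaczmarz method, underrelaxation, independent noise

\medskip
\noindent\textbf{AMS Classification:} 65F10, 62L20, 15A29

\section{Introduction}

Row-action methods treat a linear system one equation at a time. If the orthogonal projections of the Kaczmarz method are replaced by Bregman projections \cite{B67} for a strongly convex function $f$, the iterates approach
\begin{equation}\label{eq:problem}
\hat x=\operatorname*{argmin}_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b .
\end{equation}
The main example is the sparse objective $f(x)=\lambda\norm{x}_1+\frac12\norm{x}^2$ with $\lambda>0$.

Tondji, Tondji and Lorenz \cite{TTL} showed that noise need not limit the accuracy of such a method. If each use of an equation comes with a new measurement, their adaptive Bregman-Kaczmarz method converges to $\hat x$ itself. However, their step is an explicit substitute for the Bregman projection. The true projection requires a line search, which is cheap for the sparse objective \cite{LSW}. For clean data it is the better step, since it minimizes the Bregman distance to $\hat x$ along the search direction. It is therefore natural to ask whether exact recovery survives when the true projection is used.

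\subsection{Problem statement}

We use the model of \cite{TTL} with blocks of one row.
\begin{enumerate}
\item The matrix $\bA\in\RR^{m\times n}$ has nonzero rows $a_i$, the system $\bA x=b$ is consistent, and $f:\RR^n\to\RR$ is $1$-strongly convex.
\item Step $k$ uses row $i_k=i$ with probability $p_i=\norm{a_i}^2/\norm{\bA}_F^2$ and observes $b_{i}+\varepsilon_k$.
\item The pairs $(i_k,\varepsilon_k)$ are independent and identically distributed. Given $i_k=i$, the error $\varepsilon_k$ has mean zero and variance $\sigma_i^2<\infty$. We put $\sigma^2=\sum_i\sigma_i^2$.
\end{enumerate}

\subsection{Relaxed Bregman projections}

Let $f^*$ be the convex conjugate of $f$. For $x=\nabla f^*(x^*)$ and a row $a$, set
\[
\psi(t)=\scp{a}{\nabla f^*(x^*+ta)-\nabla f^*(x^*)} .
\]
This function is nondecreasing and $\norm a^2$-Lipschitz. It maps onto $\RR$ because $f$ is finite everywhere. Let $T(\delta)=T_{x^*,a}(\delta)$ be the solution of $\psi(t)=\delta$ with least modulus. Then $\nabla f^*(x^*+T(\delta)a)$ is the Bregman projection of $x$ onto the hyperplane $\scp a\cdot=\scp ax+\delta$, see \cite[Lemma 2.4]{LSW}.

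\begin{algorithm}[ht]
\caption{Relaxed Bregman projections with independent noise}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0^*\in\mathcal R(\bA^\top)$, $x_0=\nabla f^*(x_0^*)$, and deterministic $\omega_k,h_k\in(0,1]$
\FOR{$k=0,1,2,\dots$}
\STATE draw $i=i_k$ and measure $\zeta_k=b_i+\varepsilon_k-\scp{a_i}{x_k}$
\STATE $x_{k+1}^*=x_k^*+\omega_k\,T_{x_k^*,a_i}(h_k\zeta_k)\,a_i$
\STATE $x_{k+1}=\nabla f^*(x_{k+1}^*)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} contains both usual ways to relax a projection. For $h_k=1$ it damps the dual step. For $\omega_k=1$ it projects onto a parallel intermediate hyperplane, as proposed by De Pierro and Iusem \cite{DI}. We call $\eta_k=\omega_kh_k$ the \emph{stepsize}, and the schedule \emph{admissible} if
\[
\sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty .
\]
Replacing $T(\delta)$ by $\delta/\norm a^2$ gives the method of \cite{TTL}. For $f=\frac12\norm{\cdot}^2$ the two methods coincide.

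\subsection{Related work}

\paragraph{Independent noise.} Marshall and Mickelin \cite{MM} derived a stepsize schedule for the Kaczmarz method with independent errors. It was extended to the Bregman setting in \cite{TTL}, and to averaged and weighted steps by Tondji, Mahamat and Tondji \cite{TMT}. In these works the dual update is affine in the measurement, so that the first-order noise term has mean zero.

\paragraph{True Bregman projections.} The relaxed method of \cite{DI} was analyzed for clean data. Sch\"opfer and Lorenz \cite{SL} proved linear convergence of the randomized sparse Kaczmarz method with true projections. For a fixed noisy right-hand side they bounded the error by a noise-dependent threshold. Zhang, Chen, Wang and Zhang \cite{ZCWZ} treat inconsistent feasibility problems with Polyak-like stepsizes. We know of no work that decides whether Algorithm~\ref{alg} removes independent noise.

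\paragraph{Stochastic approximation.} A stepsize that depends on the current sample can cause a bias, as is known for the stochastic Polyak stepsize \cite{OLL}. The elementary Proposition~\ref{prop:bias} below is of this kind. The case $h_k\to0$ is more delicate, because that bias disappears wherever $f$ is smooth. Our argument is built on the discrete Tanaka formula, and the motion across the curvature jump resembles Kemperman's oscillating random walk \cite{K74}. Lemma~\ref{lem:lock} is a lock-in estimate in the sense of Borkar \cite{Bo}.

\subsection{Contribution}

\begin{definition}
Let $\mathcal F$ be the set of convex functions $\varphi:\RR\to\RR$ such that $\varphi$ is $C^2$ outside a finite set, $1\le\varphi''\le L$ there for some $L$, and $\varphi''$ has one-sided limits everywhere. The associated objective is $f(x)=\sum_j\varphi(x_j)$. Algorithm~\ref{alg} \emph{recovers exactly} if, started at $x_0^*=0$, it satisfies $x_k\to\hat x$ almost surely for all dimensions, systems and noise laws in the model above.
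\end{definition}

The class $\mathcal F$ contains $\lambda|x|+\frac12x^2$ and its Huber smoothing. Neither is $C^2$.

\begin{theorem}\label{thm:main}
Let $\varphi\in\mathcal F$ and let the schedule be admissible.
\begin{enumerate}
\item[(i)] If $\varphi$ is quadratic, Algorithm~\ref{alg} recovers exactly.
\item[(ii)] If $\varphi$ is $C^2$ but not quadratic and $h_k\to h$, it recovers exactly if and only if $h=0$.
\item[(iii)] If $\varphi$ is not $C^2$, it does not recover exactly.
\end{enumerate}
\end{theorem}

The main part is (iii). We prove it in a stronger form and show how to avoid it.
\begin{itemize}
\item A single open set of systems in three unknowns defeats every admissible schedule, from every starting point, at every small level of white Gaussian noise (Theorem~\ref{thm:trap}).
\item With the stepsize of \cite{TTL}, the failure probability tends to one along a sequence of systems of growing dimension (Corollary~\ref{cor:high}).
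\item The remaining error has the order of the noise. For bounded noise, no larger order is possible (Proposition~\ref{prop:upper}).
\item A symmetrized projection and a proximal relaxation restore the rate $\mathcal O(1/k)$ (Theorem~\ref{thm:fix}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:notation} collects the tools. Section~\ref{sec:smooth} proves parts (i) and (ii) of Theorem~\ref{thm:main}, and Section~\ref{sec:trap} proves part (iii). The modified steps are analyzed in Section~\ref{sec:fix}, and Section~\ref{sec:conclusion} concludes.

\section{Notation and basic notions}\label{sec:notation}

We write $\EE_k$ for the expectation given the first $k$ steps, and $y_+=\max\{y,0\}$. The letter $C$ denotes constants that may change from line to line. For $x=\nabla f^*(x^*)$, the residual is $r=\bA x-b$ and the Bregman distance to the solution is
\[
D(x^*)=f^*(x^*)-\scp{x^*}{\hat x}+f(\hat x)\ \ge\ \tfrac12\norm{x-\hat x}^2 .
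\]
We abbreviate $D_k=D(x_k^*)$. The function $D$ is convex with gradient $x-\hat x$. Hence $\sqrt D$ is Lipschitz, and
\begin{equation}\label{eq:line}
D(x^*+ta_i)-D(x^*)=t\,r_i+\int_0^t\psi,\qquad 0\le\int_0^t\psi\le\tfrac12\norm{a_i}^2t^2 .
\end{equation}

We use the following error bound \cite[Theorem 3.9 and Example 3.5]{SLTW}. Suppose that $\partial f$ grows at most linearly, that $\partial f(\hat x)$ is polyhedral, and that for $x$ near $\hat x$ every element of $\partial f(x)$ is within $C\norm{x-\hat x}$ of $\partial f(\hat x)$. Then there is $\theta>0$ with
\begin{equation}\label{eq:EB}
\theta D(x^*)\le\norm r^2\qquad\text{for all }x^*\in\mathcal R(\bA^\top).
\end{equation}
The hypotheses hold if $\nabla f$ is Lipschitz, and also for all $\varphi\in\mathcal F$. We set $\gamma=\theta/\norm{\bA}_F^2\le2$.

For $D_0,\sigma>0$, the \emph{adaptive stepsize} of \cite[Section 3]{TTL} can be written as
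\begin{equation}\label{eq:adaptive}
\eta_0=\frac{\theta D_0}{\theta D_0+\sigma^2},\qquad
\frac1{\eta_{k+1}}-\frac1{\eta_k}=\frac\gamma2\cdot\frac{1-\eta_k}{1-\gamma\eta_k/2}\in\Big[\frac\gamma2(1-\eta_0),\frac\gamma2\Big].
\end{equation}
Thus $k\eta_k\to2/\gamma$, and every splitting $\eta_k=\omega_kh_k$ is admissible.

For $\varphi\in\mathcal F$, the map $\nabla f^*$ applies $s=(\varphi^*)'$ to each entry. The function $s$ is piecewise $C^1$ with $s'\in\{0\}\cup[1/L,1]$. It is constant on finitely many bounded intervals, one for each jump of $\varphi'$. This has two consequences.
\begin{enumerate}
\item[(F1)] We have $|s(y+t)-s(y)|\ge|t|/L-C$. Therefore $|T_{x^*,a_i}(\delta)|\le C(1+|\delta|)$, uniformly in $x^*$.
\item[(F2)] For each row there are a number $\ell_i>0$ and a finite set $V_i\subset\RR$, both independent of $x^*$, such that $\psi'(t)\ge \ell_i$ for almost every $t$ with $\scp{a_i}x+\psi(t)\notin V_i$.
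\end{enumerate}
For (F2), note that $\psi'(t)=\sum_ja_{ij}^2s'(x_j^*+ta_{ij})$ is either zero or at least $\ell_i=\min\{a_{ij}^2:a_{ij}\ne0\}/L$. If it is zero, every primal entry in the support of $a_i$ sits at a jump of $\varphi'$.

The next two lemmas are standard arguments.

\begin{lemma}\label{lem:barrier}
Let $(Z_k)_{k\ge k_0}$ be adapted and square integrable, with $\EE_kZ_{k+1}\le Z_k$ on $\{Z_k>0\}$. Then for $\delta>0$,
\[
\delta^2\,\PP(Z_k\ge\delta\text{ for some }k\ge k_0)\le\EE (Z_{k_0})_+^2+\sum_{k\ge k_0}\EE(Z_{k+1}-Z_k)^2 .
\]
\end{lemma}
\begin{proof}
From $(y+t)_+^2\le y_+^2+2y_+t+t^2$ we get $\EE_k(Z_{k+1})_+^2\le(Z_k)_+^2+\EE_k(Z_{k+1}-Z_k)^2$. Sum this up to the first time at which $Z_k\ge\delta$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $(x_k^*)$ be adapted with $\EE D_k<\infty$, and let $(\eta_k)$ be admissible. Suppose that for large $k$
\begin{equation}\label{eq:descent}
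\EE_kD_{k+1}\le(1-\tfrac34\gamma\eta_k)D_k+\eta_ke_k
\end{equation}
with numbers $e_k\to0$. Then $\EE D_k\to0$. For the stepsize \eqref{eq:adaptive} and $e_k=\mathcal O(1/k)$, we have $\EE D_k=\mathcal O(1/k)$. If either $e_k=\mathcal O(\eta_k)$ or $\EE_k\norm{x_{k+1}^*-x_k^*}^2\le C\eta_k^2(1+D_k)$, then $x_k\to\hat x$ almost surely.
\end{lemma}
\begin{proof}
Take expectations in \eqref{eq:descent}. The first claim follows from $\sum\eta_k=\infty$. The second follows by induction, since $\frac34\gamma k\eta_k\to\frac32>1$.

If $e_k=\mathcal O(\eta_k)$, then $D_k+C\sum_{j\ge k}\eta_j^2$ is eventually a nonnegative supermartingale whose mean tends to zero. In the other case, Jensen's inequality shows that Lemma~\ref{lem:barrier} applies to $Z_k=\sqrt{D_k}-\delta$ for large $k_0$. Hence $\sqrt{D_k}$ reaches $2\delta$ after time $k_0$ with probability at most $\delta^{-2}(\EE D_{k_0}+C\sum_{k\ge k_0}\eta_k^2)$. This tends to zero as $k_0\to\infty$.
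\end{proof}

\section{Convergence analysis for smooth objectives}\label{sec:smooth}

The positive result does not need separability.

\begin{theorem}\label{thm:smooth}
Let $f\in C^2$ with $I\preceq\nabla^2f\preceq LI$, and let the schedule be admissible. If $f$ is quadratic or $h_k\to0$, then $x_k\to\hat x$ almost surely and in mean square. If $\nabla^2f$ is locally Lipschitz, $\eta_k$ is given by \eqref{eq:adaptive} and $h_k=\mathcal O(k^{-1/2})$, then $\EE\norm{x_k-\hat x}^2=\mathcal O(1/k)$.
\end{theorem}
\begin{proof}
Put $H_i(\zeta)=\norm{a_i}^2T_{x^*,a_i}(h\zeta)/h$. This function vanishes at zero and has slopes in $[1,L]$. The step along $a_i$ is $t=\eta H_i(\zeta)/\norm{a_i}^2$, so the increment bound in Lemma~\ref{lem:conv} holds.

Let $B_i=\EE H_i(\varepsilon-r_i)-H_i(-r_i)$, where $\varepsilon$ is the noise of row $i$. Then $\norm B\le L\sigma$. Since $r_iH_i(-r_i)\le-r_i^2$, we obtain from \eqref{eq:line}
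\[
\norm{\bA}_F^2(\EE_kD_{k+1}-D_k)\le\eta_k\big(-\norm r^2+\norm r\norm B\big)+\tfrac12L^2\eta_k^2(\norm r^2+\sigma^2).
\]
By \eqref{eq:EB}, the set $E=\{x^*\in\mathcal R(\bA^\top):\norm r\le8L\sigma\}$ is compact. Let $\bar B(h)=\sup_E\norm B$. Both on and off $E$ we have $\norm r\norm B\le\frac18\norm r^2+2\bar B(h)^2$. Hence \eqref{eq:descent} holds with $e_k=C(\bar B(h_k)^2+\eta_k)$.

If $f$ is quadratic, then $H_i$ is linear and $\bar B=0$. In general $f^*\in C^2$. As $h\to0$, the function $H_i$ therefore tends to the linear map $\zeta\mapsto\norm{a_i}^2\zeta/\psi'(0)$, uniformly for $x^*\in E$ and bounded $\zeta$. Since $|H_i(\zeta)|\le L|\zeta|$ and $\EE\varepsilon=0$, we get $\bar B(h)\to0$. If $\nabla^2 f$ is locally Lipschitz, the deviation from this linear map is at most $Ch\zeta^2$, and so $\bar B(h)=\mathcal O(h)$. Lemma~\ref{lem:conv} gives all claims.
\end{proof}

\begin{proposition}\label{prop:bias}
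Let $\varphi\in\mathcal F$ be $C^2$ and not quadratic, and let the schedule be admissible with $h_k\to h>0$. Take $m=n=1$, $\bA=1$ and Gaussian noise of any positive variance. Then there is $b$ with $\PP(x_k\to\hat x)=0$.
\end{proposition}
\begin{proof}
There is $b$ with $\Delta=\EE\varphi'(b+h\varepsilon)-\varphi'(b)\ne0$. Otherwise $\varphi'$ would be invariant under a Gaussian convolution, and its Fourier transform would be supported at the origin. Then $\varphi'$ would be a Lipschitz polynomial, hence affine.

The iteration reads
\[
x_{k+1}^*=x_k^*+\omega_k\big[\varphi'(x_k+h_k\zeta_k)-\varphi'(x_k)\big].
\]
The conditional variances are at most $L^2\sigma^2\eta_k^2$, so the martingale part converges almost surely. On the event $x_k\to b$, the conditional mean increments are $\omega_k(\Delta+o(1))$, and $\sum\omega_k=\infty$. This contradicts $x_k^*\to\varphi'(b)$.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm:main} follow.

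\begin{remark}\label{rem:ode}
For the sparse objective and $h_k=1$, the scalar iteration averages the numbers $b+\varepsilon_k+\lambda\sign(b+\varepsilon_k)$. For $b>0$ it converges to the wrong value $(b-2\lambda\PP(\varepsilon<-b))_+$. For $\omega_k=1$, in contrast, it is $x_{k+1}=(1-\eta_k)x_k+\eta_k(b+\varepsilon_k)$, which converges to $b$.

There is also a reason to expect convergence in higher dimension. Wherever the derivatives $\psi_i'(0)$ of all rows exist and are positive, the mean step divided by $\eta$ tends to $-\sum_ip_ir_ia_i/\psi_i'(0)$ as $h\to0$. Along this field $D$ decreases at rate at least $\norm r^2/\norm{\bA}_F^2$. The same is true for all convex combinations of its one-sided limits. The next section shows that this prediction is wrong.
\end{remark}

\section{Trapping at a curvature jump}\label{sec:trap}

In this section the noise of every row is distributed as $\varsigma g$. Here $\varsigma>0$, and $g$ is a fixed random variable with mean zero, variance one and finite fourth moment.

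\subsection{The linear system}

Let $\varphi\in\mathcal F$ not be $C^2$. Then $s'$ jumps at some point $u_0$. After reflecting all variables if necessary, we have
\[
0\le c_-=s'(u_0-)<c_+=s'(u_0+)\le1 .
\]
Choose $z\ne0$ near which $s$ is $C^1$, with $c_0=s'(z)>0$. Put $\bar c=(c_-+c_+)/2$ and
\[
\hat x^*=(z,z,u_0),\quad \hat x=\nabla f^*(\hat x^*),\quad \kappa=c_+-c_-,\quad\beta=\frac\kappa{10},\quad\mu=\frac{4+\bar c}{1+\bar c}.
\]
With a parameter $0<\alpha\le\beta/4$, consider the five directions
\[
(-\alpha,\pm1,1),\qquad(\mu\alpha,\pm2,1),\qquad q^0=(-1,0,1).
\]
We call the first four \emph{ordinary}. Any three of them are linearly independent.

Let $\Lambda=\diag(\sqrt{c_0},\sqrt{c_0},1)$. The matrix $\bA\in\RR^{(N+4)\times3}$ has one row $\Lambda^{-1}q/\nu_q$ for each ordinary direction $q$, and $N$ such rows for $q=q^0$. We choose $\nu_q>0$ so that the ordinary rows have squared norm $(1-\alpha^2)/4$ and the others have squared norm $\alpha^2/N$. Finally, $b=\bA\hat x$.

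Then $\norm{\bA}_F=1$. An ordinary direction is drawn with probability $P_q=(1-\alpha^2)/4$, and $q^0$ with probability $\alpha^2$. The largest $\nu_q$ among the ordinary directions, which we call $\bar\nu$, does not depend on $N$. The number $\nu_0=\nu_{q^0}$ is proportional to $\sqrt N$.

We work in the coordinates
\[
\xi=(v,w,u)=\Lambda(x^*-\hat x^*)/\varsigma .
\]
The idea is as follows. For $v>0$, the ordinary rows push $u$ towards zero from both sides with a force of order $\alpha v$. The mean field reduces $v$ only at order $\alpha^2v$. The very noisy direction $q^0$ accounts for most of the motion across $u=0$. At each crossing the line search adds a positive multiple of $-q^0$ to the linear step, and this increases $v$.

\subsection{A piecewise linear model}

Let $\phi(u)=c_+u$ for $u\ge0$ and $\phi(u)=c_-u$ for $u<0$. Define
\[
r_q(\xi)=q_1v+q_2w+\phi(u).
\]
A \emph{model step} with parameters $\omega,h\in(0,1]$ and $\eta=\omega h$ draws $q$ and $g$ independently. It then determines $\zeta$, $t$ and $\xi'=(v',w',u')$ from
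\begin{equation}\label{eq:model}
\zeta=\nu_qg-r_q(\xi),\qquad r_q(\xi+tq)-r_q(\xi)=h\zeta,\qquad \xi'=\xi+\omega tq .
\end{equation}
The function $t\mapsto r_q(\xi+tq)$ has the two slopes $d_q^\pm=q_1^2+q_2^2+c_\pm\in[1,6]$. We use the functions
\[
W(\xi)=v-\beta|u|,\qquad G(\xi)=\tfrac12\big(v^2+w^2+u\phi(u)\big).
\]

\begin{lemma}\label{lem:model}
There are $\alpha$, $N$, $R\ge5$ and $\gamma_0>0$ such that for all $\omega,h\in(0,1]$:
\begin{enumerate}
\item[(a)] $\EE W(\xi')-W(\xi)\ge\gamma_0\eta$ if $1\le W(\xi)\le2$ and $|w|\le2$;
\item[(b)] $\sign(w)\,\EE(w'-w)\le-\eta|w|/3$;
\item[(c)] $\EE\scp{\nabla G(\xi)}{\xi'-\xi}\le-\eta$ if $G(\xi)\ge R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\chi=1$ if $u\ge0$ and $\chi=-1$ otherwise. We also use $\chi$ as the index $\pm$. The overshoot of a step $t$ across zero is $\rho(t)=(-\chi t-|u|)_+$. It satisfies
\[
|u+t|-|u|=\chi t+2\rho(t),\qquad\phi(u+t)-\phi(u)=c_\chi t+\kappa\rho(t),\qquad\rho(\omega t)\le\omega\rho(t).
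\]
So the equation for $t$ in \eqref{eq:model} is $d_q^\chi t+\kappa\rho(t)=h\zeta$. With $U=|u|/h\ge|u|$, it gives
\begin{equation}\label{eq:over}
Y:=\frac{\rho(t)}h=\frac{(-\chi\zeta-d_q^\chi U)_+}{d_q^{-\chi}} .
\end{equation}
Moreover $W(\xi')-W(\xi)\ge\omega[(q_1-\beta\chi)t-2\beta\rho(t)]$. Eliminating $t$ yields
\begin{equation}\label{eq:key}
\frac{W(\xi')-W(\xi)}\eta\ \ge\ \frac{q_1-\beta\chi}{d_q^\chi}\,\zeta+\Big(\frac{\kappa(\beta\chi-q_1)}{d_q^\chi}-2\beta\Big)Y .
\end{equation}

\emph{The linear term.} Its mean is $\sum_qP_q(\beta\chi-q_1)r_q(\xi)/d_q^\chi$. The terms containing $w$ cancel in pairs. The coefficient of $|\phi(u)|=\chi\phi(u)$ is at least $\beta/6-4\alpha-\alpha^2$. The coefficient of $v$ is
\[
\frac{\alpha\beta}{2(4+c_\chi)}\;\chi\Big(\mu-\frac{4+c_\chi}{1+c_\chi}\Big)+\mathcal O(\alpha^2).
\]
The map $c\mapsto(4+c)/(1+c)$ is strictly decreasing and $c_-<\bar c<c_+$. Hence the leading term is positive for both values of $\chi$. Fix $\alpha$ so small that both coefficients are positive for both signs. Since $v\ge1$, the mean of the linear term is then at least some $2\gamma_0>0$ that does not depend on $N$.

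\emph{The overshoot term.} We have $v\le2+\beta U$ and
\[
-\chi\zeta=-\chi\nu_qg+\chi(q_1v+q_2w)+c_\chi|u| .
\]
For an ordinary direction, $|q_1|\le\beta$ and $d_q^\chi\ge1+c_\chi$. The coefficient of $Y$ in \eqref{eq:key} is thus at least $-4\beta\ge-1$, and \eqref{eq:over} gives $Y\le(\bar\nu|g|+5-U/2)_+$.

For $q^0$ we have $d_q^\pm\le2$. The coefficient of $Y$ is at least $\kappa(1-\beta)/2-2\beta\ge\kappa/4$, and \eqref{eq:over} gives $Y\ge\frac12(-\chi\nu_0g-2-3U)_+$. Altogether,
\[
\frac{\EE W(\xi')-W(\xi)}\eta\ge2\gamma_0-\EE(\bar\nu|g|+5-U/2)_++\frac{\alpha^2\kappa}8\,\EE(-\chi\nu_0g-2-3U)_+ .
\]
Choose $U_0$ such that the first expectation on the right is at most $\gamma_0$ for $U\ge U_0$. It is at most $\bar\nu+5$ for all $U$. The variable $g$ takes both signs. We can therefore fix $N$ so large that the last term is at least $\bar\nu+5$ for $U\le U_0$ and $\chi=\pm1$. This proves (a).

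(b) The direction $q^0$ does not change $w$. For $j\in\{1,2\}$, the two directions $(q_1,\pm j,1)$ share $P_q\ge1/5$, $\nu_q$ and the function $t\mapsto r_q(\xi+tq)-r_q(\xi)$. For a common value of $g$, their values of $\zeta$ differ by $-2jw$. Their steps thus satisfy $\sign(w)(t^{(+)}-t^{(-)})\le-2jh|w|/6$. Multiply by $P_q\omega j$ and sum over $j$.

(c) We have $\nabla G=(v,w,\phi(u))$ and $\scp{\nabla G}q=r_q$. Also $t=h\zeta/d$ for some $d\in[1,6]$. Therefore
\[
\EE\scp{\nabla G}{\xi'-\xi}\le\eta\sum_qP_q\big(\nu_q|r_q|-r_q^2/6\big).
\]
The directions span $\RR^3$, and $\norm{\nabla G}^2\ge2G/L$. Hence the sum tends to $-\infty$ as $G\to\infty$.
\end{proof}

\subsection{From the model to the algorithm}

Fix the parameters of Lemma~\ref{lem:model}. Put $F_1=2-W$, $F_2=w-1$, $F_3=-w-1$ and $F_4=G-R$, and let
\[
K_0=\{\max_jF_j<0\},\qquad K=\{\max_jF_j\le1\}.
\]
The set $K_0$ is open and contains $(3,0,0)$. The set $K$ is compact, and $v\ge1$ on $K$.

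\begin{lemma}\label{lem:lock}
There are $\varsigma_0,C_1>0$ and a neighborhood $\mathcal U$ of $\bA$ with the following property. Run Algorithm~\ref{alg} for $\bA'x=\bA'\hat x$ with $\bA'\in\mathcal U$ and $\varsigma\le\varsigma_0$. Conditionally on any value $\xi_{k_0}\in K_0$, the iterates leave $K$ after time $k_0$ with probability at most $C_1\sum_{k\ge k_0}\eta_k^2$.
\end{lemma}
\begin{proof}
Each row of $\bA'$ has the form $\Lambda^{-1}\tilde q/\tilde\nu$, where $\tilde q_3=1$ and $(\tilde q,\tilde\nu)$ is close to the corresponding $(q,\nu_q)$. In the coordinates $\xi$, the algorithm performs \eqref{eq:model} with $q,\nu_q,r_q$ replaced by $\tilde q,\tilde\nu$ and
\[
\tilde r(\xi)=\tilde q_1S(v)+\tilde q_2S(w)+\tilde\phi(u),
\]
where
\[
S(v)=\frac{s(z+\varsigma v/\sqrt{c_0})-s(z)}{\varsigma\sqrt{c_0}},\qquad
\tilde\phi(u)=\frac{s(u_0+\varsigma u)-s(u_0)}\varsigma .
\]
Let $\tilde\zeta,\tilde t$ be the resulting quantities, and $\zeta,t$ those of the model for the same $g$. The estimates below are uniform in $\xi\in K$ and $\omega,h\in(0,1]$. The symbol $o(1)$ refers to the limit $(\varsigma,\bA')\to(0,\bA)$.

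We have $s'\ge1/L$ near $z$ and outside a bounded set. Hence $|s(y+\tau)-s(y)|\ge|\tau|/C$ for all $y$ near $z$ and all $\tau\in\RR$. The three summands of $\tilde r$ are nondecreasing along $\tilde q$, and $\tilde q_1$ is bounded away from zero. It follows that
\begin{equation}\label{eq:dom}
|\tilde t|\le Ch|\tilde\zeta|\le Ch(1+|g|).
\end{equation}
The model step also satisfies $|t|\le Ch(1+|g|)$.

On bounded sets, $S'\to1$ uniformly, and $\tilde\phi'\to\phi'$ uniformly off the origin. Since $\tilde q_3=q_3$, the derivatives of $\tau\mapsto\tilde r(\xi+\tau\tilde q)$ and $\tau\mapsto r_q(\xi+\tau q)$ differ by $o(1)$ for almost every $\tau$ in a bounded interval. Moreover $\tilde\zeta-\zeta=o(1)$ for bounded $g$. The model slopes are at least one, so for bounded $g$
\[
|\tilde t-t|\le o(1)|\tilde t|+h|\tilde\zeta-\zeta|=o(1)h .
\]
With \eqref{eq:dom} this gives $\EE\norm{\omega\tilde t\tilde q-\omega tq}=o(1)\eta$. The row probabilities also differ by $o(1)$.

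Consequently, the three expectations in Lemma~\ref{lem:model} change by $o(1)\eta$ when we pass to the algorithm. The gradient of $G$ is Lipschitz, so the second-order remainder of $G$ has mean $\mathcal O(\eta^2)$. We can thus fix $\varsigma_0$, $\mathcal U$ and $\eta_*>0$ such that
\[
\EE_kF_j(\xi_{k+1})\le F_j(\xi_k)\qquad\text{whenever }\xi_k\in K,\ F_j(\xi_k)>0,\ \eta_k\le\eta_* .
\]
By \eqref{eq:dom}, the increments of $F_j$ from a point of $K$ have second moment at most $C\eta_k^2$.

If $\eta_k\le\eta_*$ for all $k\ge k_0$, apply Lemma~\ref{lem:barrier} with $\delta=1$ to the four processes $F_j(\xi_k)$, stopped on leaving $K$. Otherwise the claim is trivial once $C_1\ge\eta_*^{-2}$.
\end{proof}

We shrink $\mathcal U$ so that the four ordinary rows $a_1,\dots,a_4$ have no zero entries and any three remain independent. We shrink $\varsigma_0$ so that $S'\ge1/2$ on $[0,\sqrt{2R+2}\,]$.

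\begin{lemma}\label{lem:reach}
Let $g$ be Gaussian. From every $x^*\in\RR^3$, four steps lead into $K_0$ with positive probability. This probability is bounded away from zero when $x^*$ and the four pairs $(\omega,h)$ range over a compact subset of $\RR^3\times(0,1]^8$.
\end{lemma}
\begin{proof}
Call a point \emph{regular} if $s$ is strictly increasing near one of its entries. All points outside a bounded set are regular. So is the point $y^*$ with coordinates $\xi=(3,0,0)$. If $y+\tau a_j$ is regular, where $j\le4$, then $\psi$ is strictly increasing near $\tau$. In that case $\tau=T_{y,a_j}(\psi(\tau))$, and $T$ is jointly continuous in $y$ and its argument at this point.

Write $y^*-x^*=\sum_{j\le4}\lambda_ja_j$. There is a relation $\sum_{j\le4}\mu_ja_j=0$ with all $\mu_j\ne0$. Consider the path to $y^*$ whose $j$th step is $(\lambda_j+M\mu_j)a_j$. To produce this step, the $j$th line search must end at
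\[
M\Big(\sum_{i<j}\mu_ia_i+\frac{\mu_j}{\omega_j}a_j\Big)+\mathcal O(1)\qquad(M\to\infty).
\]
The bracket is nonzero unless $j=4$ and $\omega_4=1$, and then the line search ends at $y^*$. For large $M$, all four endpoints are therefore regular.

Since $h_j>0$, suitable noise values realize the path. By continuity, nearby noise values lead into $K_0$, also for nearby starting points and parameters. A compactness argument finishes the proof.
\end{proof}

\begin{theorem}\label{thm:trap}
Let $\varphi\in\mathcal F$ not be $C^2$. There are a nonempty open set $\mathcal U$ of matrices with three columns and rank three, a vector $\hat x$, and constants $\varsigma_0,c,C,C_1>0$ such that the following holds for $\bA'\in\mathcal U$, $b=\bA'\hat x$, $0<\varsigma\le\varsigma_0$ and every admissible schedule.
\begin{enumerate}
\item[(a)] For $x_0^*$ in a nonempty open set that does not depend on the schedule,
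\[
\PP\big(c\varsigma\le\norm{x_k-\hat x}\le C\varsigma\text{ for all }k\big)\ge1-C_1\sum_k\eta_k^2 .
\]
\item[(b)] If $g$ is Gaussian, then for every $x_0^*\in\RR^3$,
\[
\PP\big(c\varsigma\le\norm{x_k-\hat x}\le C\varsigma\text{ for all large }k\big)>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
On $K$ we have $(x-\hat x)_1=\varsigma\sqrt{c_0}\,S(v)\ge\varsigma\sqrt{c_0}/2$ and $\norm{x-\hat x}\le\norm{x^*-\hat x^*}\le C\varsigma$. Part (a) is now Lemma~\ref{lem:lock} with $k_0=0$. For (b), choose $k_0\ge4$ with $C_1\sum_{k\ge k_0}\eta_k^2\le1/2$. Lemma~\ref{lem:reach} gives $\PP(\xi_{k_0}\in K_0)>0$, and Lemma~\ref{lem:lock} applies from then on.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The first entry of the error keeps its sign in the trap, so averaging the iterates does not help. For the sparse objective, $c_-=0$, $c_+=c_0=1$ and $\mu=3$, and one may take $\hat x=(1,1,0)$.

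The same example applies to $\lambda\norm X_*+\frac12\norm X_F^2$ if the rows act on the diagonal of a $3\times3$ matrix $X$. Starting from zero, the iterates stay diagonal and singular value shrinkage acts entrywise. For group sparsity, use one entry from each of three groups.
\end{remark}

\subsection{Probability and size of the failure}

The probability in Theorem~\ref{thm:trap}(b) may be very small. In high dimension, however, failure can be the typical outcome.

\begin{corollary}\label{cor:high}
Let $g$ be Gaussian and $0<\varsigma\le\varsigma_0$. Consider the block diagonal system made of $J$ copies of $\bA x=b$. Start at $x_0^*=0$ and use the adaptive stepsize \eqref{eq:adaptive} of this system, with the constant $\theta$ of a single copy and any splitting $\eta_k=\omega_kh_k$. Then the probability that Algorithm~\ref{alg} converges to the solution tends to zero as $J\to\infty$.
\end{corollary}
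\begin{proof}
The bound \eqref{eq:EB} holds with the same $\theta$ for all $J$. Thus $\gamma=\theta/J$, and $\eta_0$ does not depend on $J$. By \eqref{eq:adaptive},
\[
c_1\le(1+k/J)\eta_k\le c_2
\]
with positive constants independent of $J$. Condition on the sequence of copies that are visited. The copies then evolve independently, each with its own subsequence of the schedule.

Fix $\delta>0$. Choose integers $M\ge2C_1c_2^2/\delta$ and $l\ge\max\{4,M/\delta\}$. Let $k_1<k_2<\dots$ be the visiting times of one copy. Call the copy \emph{good} if
\[
k_l\le lJ/\delta\qquad\text{and}\qquad C_1\sum_{i>l}\eta_{k_i}^2\le\tfrac12 .
\]
We have $\EE k_l\le lJ$ and $\EE\sum_{k_i\ge MJ}\eta_{k_i}^2\le c_2^2/M$. The number of visits before time $MJ$ has mean $M$. Three applications of Markov's inequality show that a copy is good with probability at least $1-3\delta$. Hence at least half of the copies are good with probability at least $1-6\delta$.

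For a good copy, the first $l$ values of $\omega$ and $h$ are at least $c_1/(1+l/\delta)$. By (F1), its iterate after $l-4$ steps lies in a fixed bounded set with probability at least $1/2$. By Lemmas~\ref{lem:reach} and~\ref{lem:lock}, it is trapped with probability at least some $\pi_\delta>0$ that does not depend on $J$. The probability of convergence is therefore at most $6\delta+(1-\pi_\delta)^{J/2}$. Let $J\to\infty$ and then $\delta\to0$.
\end{proof}

On the same systems and with the same stepsize, the method of \cite{TTL} has mean squared error $\mathcal O(1/k)$. Next we show that for bounded noise the error in Theorem~\ref{thm:trap}(a) has the largest possible order.

\begin{proposition}\label{prop:upper}
For every $\varphi\in\mathcal F$ and every consistent system there are $\varsigma_1,C>0$ with the following property. If $|\varepsilon_k|\le\varsigma\le\varsigma_1$, then $\limsup_k\EE\norm{x_k-\hat x}^2\le C\varsigma^2$ for every admissible schedule.
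\end{proposition}
\begin{proof}
Take $\varsigma_1$ smaller than all nonzero distances from $b_i$ to a point of $V_i$. During a line search, the residual $y=r_i+\psi$ moves monotonically from $r_i$ to $r'=(1-h)r_i+h\varepsilon$. With $T=T(h\zeta)$, \eqref{eq:line} gives
\[
D(x^*+Ta_i)-D(x^*)=\frac{r'^2-r_i^2}{2\norm{a_i}^2}+\int_0^Ty\Big(1-\frac{\psi'}{\norm{a_i}^2}\Big)dt .
\]
The oriented integral receives positive contributions only where $y$ has the sign of $\zeta$. There $0<|y|\le\varsigma$, and $y$ covers an interval of length at most $h\varsigma$. By (F2), the integral is at most $h\varsigma^2/\ell_i$. Moreover $r'^2-r_i^2\le h(\varsigma^2-r_i^2)$.

By convexity, the damped step changes $D$ by at most $\omega$ times the resulting bound. With \eqref{eq:EB} we get $\EE_kD_{k+1}\le(1-\gamma\eta_k/2)D_k+C\eta_k\varsigma^2$, and the claim follows.
\end{proof}

\section{Two steps that restore exact recovery}\label{sec:fix}

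We now consider updates $x_{k+1}^*=x_k^*+t_ka_{i_k}$ with two other choices of $t_k$. The \emph{symmetrized projection} uses the shorter of two opposite line searches:
\begin{equation}\label{eq:sym}
t_k=\sign(\zeta_k)\min\{|T(\eta_k\zeta_k)|,\,|T(-\eta_k\zeta_k)|\}.
\end{equation}
For the sparse objective it agrees with the relaxed projection of \cite{DI} unless one of the two searches meets a breakpoint of $\psi$.

The \emph{proximal relaxation} takes the solution $t_k$ of
\begin{equation}\label{eq:prox}
(1-\eta_k)\norm{a_{i_k}}^2t_k+\eta_k\psi(t_k)=\eta_k\zeta_k .
\end{equation}
This is a stochastic Bregman proximal point step for the squared residual, a known construction, cf.\ \cite{DDM}. It gives the true projection at $\eta_k=1$ and approaches the step of \cite{TTL} for small $\eta_k$.

\begin{theorem}\label{thm:fix}
Let $\eta_k\in(0,1)$ be admissible and $x_0^*\in\mathcal R(\bA^\top)$. Use either
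\begin{enumerate}
\item[(a)] the step \eqref{eq:sym}, with $\varphi\in\mathcal F$ and symmetrically distributed noise in each row, or
\item[(b)] the step \eqref{eq:prox}, with any $f$ that satisfies \eqref{eq:EB}.
\end{enumerate}
Then $x_k\to\hat x$ almost surely. For the adaptive stepsize \eqref{eq:adaptive}, $\EE\norm{x_k-\hat x}^2=\mathcal O(1/k)$.
\end{theorem}
\begin{proof}
In both cases $|t_k|\le C_k(1+|\zeta_k|)$, so $\EE D_k<\infty$. We show that for each row and $\eta\le1/2$
\begin{equation}\label{eq:goal}
\EE\Big[t\,r_i+\int_0^t\psi\Big]\le-\frac{\eta r_i^2}{\norm{a_i}^2}+C\eta^2(r_i^2+\sigma_i^2).
\end{equation}
Averaging over the rows then gives \eqref{eq:descent} with $e_k=\mathcal O(\eta_k)$, and Lemma~\ref{lem:conv} applies.

(a) Write $\delta=\eta\zeta$ and $t=\delta/\norm{a_i}^2+Q(\delta)$. The function $T(\delta)-\delta/\norm{a_i}^2$ is nondecreasing and vanishes at zero. Hence $Q$ is odd and nondecreasing. By symmetry of the noise,
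\[
r_i\,\EE Q(\delta)=\tfrac12r_i\,\EE\big[Q(\eta(\varepsilon-r_i))-Q(\eta(\varepsilon+r_i))\big]\le0 .
\]
It remains to prove $\int_0^t\psi\le C\delta^2$. Between $0$ and $t$ we have $|\psi|\le|\delta|$. So it suffices that the part of this interval on which $\psi\ne0$ has length at most $C|\delta|$.

Choose $\delta_0>0$ such that distinct points of $V_i$ are more than $2\delta_0$ apart. For $|\delta|\ge\delta_0$, the claim follows from (F1). For $|\delta|<\delta_0$, the interval $\scp{a_i}x+[-|\delta|,|\delta|]$ contains at most one point of $V_i$. If its center is such a point, (F2) gives $\psi'\ge\ell_i$ wherever $0<|\psi|\le|\delta|$. Otherwise one of its two closed halves avoids $V_i$, and (F2) gives $|t|\le|\delta|/\ell_i$. In both cases the length is at most $|\delta|/\ell_i$.

(b) The numbers $t$ and $\psi(t)$ cannot have opposite signs, and $|\psi(t)|\le\norm{a_i}^2|t|$. So \eqref{eq:prox} gives $\norm{a_i}^2|t|\le2\eta|\zeta|$ and
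\[
\big|\norm{a_i}^2t-\eta\zeta\big|=\eta\big|\norm{a_i}^2t-\psi(t)\big|\le2\eta^2|\zeta| .
\]
Together with \eqref{eq:line}, this proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the Euclidean objective, all relaxations considered here give the same method. For other objectives they behave differently under independent noise. Damped Bregman projections recover exactly only for quadratic $\varphi$. Projections onto intermediate hyperplanes recover exactly if and only if $\varphi$ is $C^2$, and an arbitrarily small curvature jump is enough for a trap. The explicit step of \cite{TTL} avoids this, and so do the steps \eqref{eq:prox} and, for symmetric noise, \eqref{eq:sym}.

The trapping systems are specially constructed and have linearly dependent rows. We have not determined whether a permanent trap can occur for $\omega_k=1$ when $\bA$ has full row rank, nor how often traps occur for random or tomographic matrices.

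\end{document}
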